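\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{aux}{Lemma}
\renewcommand{\theaux}{L\arabic{aux}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Cop}{\mathsf{C}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\csd}{C_{\sigma,d}}
\DeclareMathOperator{\arcsinh}{arcsinh}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}

\title{Sharp Bounds on the Irreducibility of a Copula Based Measure of Dependency among Several Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A measure of dependency among $d$ random variables is irreducible if it cannot be computed from its values on proper subsets of the variables. The copula based Gaussian kernel measure $I_\sigma$ of Roy, Ghosh, Goswami and Murthy has this property for every bandwidth $\sigma$. But irreducibility does not tell us how much of the measure is left undetermined. In this article, we find the largest possible gap in $I_\sigma^2$ between two random vectors with the same $k$-dimensional marginals. For all $d$, $k$ and $\sigma$, it equals $e^{-\Lambda}$ up to a fixed power of $2+\Lambda$, where $\Lambda$ is an explicit sum. This accuracy is attained by a linear combination of the values of $I_\sigma^2$ on subsets of at most $k$ variables. In particular, the gap tends to zero if and only if $k$ is of larger order than $\sqrt{d/(1+\sigma^2)}$. When $k$ is of smaller order, the same marginals can be compatible with values near $0$ and near $1$. For the median heuristic bandwidth, the number of variables that must be observed together does not grow with $d$. We also show that the largest value of $I^2_\sigma$ under $k$-wise independence, over all bandwidths, has exact order $d^{-\lfloor k/2\rfloor}$.
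\end{abstract}

\section{Introduction}

The difference between pairwise and mutual dependence is an old theme in probability and statistics. Averages of bivariate coefficients cannot see this difference, and Schmid et al.\ (2010) included irreducibility among the properties one may ask of a multivariate measure of association. Kernel methods give measures that vanish only under mutual independence (see, e.g., P\'oczos et al., 2012; Pfister et al., 2018). Roy et al.\ (2019) introduced a normalized measure $I_\sigma$ of this kind, based on the copula and a Gaussian kernel with bandwidth $\sigma$. They proved that it is irreducible for every $\sigma$. They also proved that $I^2_\sigma$ tends to the average of the squared pairwise Spearman correlations as $\sigma\to\infty$. So pairs are enough in the limit, while even subsets of $d-1$ variables are not enough for any finite bandwidth. This leads us to ask how many of the $d$ variables must be observed together to know $I_\sigma$ to a given accuracy.

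Nelsen and \'Ubeda-Flores (2012) and Kokol Bukov\v{s}ek et al.\ (2026) studied how far from independence a copula can be when its lower dimensional marginals are uniform. The latter authors solved this problem for $(d-1)$-dimensional marginals, in the uniform metric and in a metric based on conditioning. For kernel statistics in high dimension, Zhu et al.\ (2020) and Yan and Zhang (2023) obtained expansions whose leading terms involve only low order moments. These expansions need the pairwise distances to concentrate, which fails for strongly dependent coordinates. As far as we know, there is no result for arbitrary copulas and arbitrary bandwidths.

The closest results come from combinatorics. Linial and Nisan (1990) showed that the probability of a union of $d$ events is nearly determined by the probabilities of the intersections of at most $k$ of them once $k$ is much larger than $\sqrt d$. By later work, the error in this range is $\exp(-\Theta(k^2/d))$ (Kahn et al., 1996; Buhrman et al., 1999). We borrow their idea of passing to polynomial approximation by duality. Their results do not settle our problem, however. The normalizing constant of $I_\sigma$ can be arbitrarily small, so a bound on the absolute error is not enough. Also, $I^2_\sigma$ is quadratic in the distribution, so the extremal examples have to be realized by two independent observations from one copula.

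In this article, we answer the question for all dimensions and bandwidths at once, with the exact constant in the exponent. For instance, to know $I_\sigma^2$ within a small error $\delta$ in high dimension, it is necessary and sufficient to observe
\[
(1+o(1))\sqrt{2d\,\tanh\!\big(1/(4\sigma^2)\big)\,\log(1/\delta)}
\]
variables at a time (see Corollary 1 for the range of validity). Moreover, one does not need the full marginal distributions. The values of the measure itself on these subsets suffice.

The article is arranged as follows. In Section 2, we define a modulus of irreducibility and relate it to a problem of polynomial approximation. In Section 3, we solve that problem and state the main theorem. Section 4 deals with marginals of small dimension and with $k$-wise independent variables. Section 5 has some concluding remarks. The proofs are collected in the Appendix.

\section{The dependency measure and its modulus of irreducibility}

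Let $\X=(X_1,\ldots,X_d)$ have continuous one-dimensional marginals, and let $\Cop_\X$ be its copula, viewed as a probability measure on $[0,1]^d$. We write $\Pi$ for the uniform copula and $\M$ for the maximum copula, which is the law of $(V,\ldots,V)$ for $V\sim U(0,1)$. For signed measures on $[0,1]^d$, put
\[
\langle\mu,\nu\rangle=\iint e^{-\|\mathbf u-\mathbf v\|^2/(2\sigma^2)}\,d\mu(\mathbf u)\,d\nu(\mathbf v),\qquad \|\mu\|^2=\langle\mu,\mu\rangle .
\]
The measure of Roy et al.\ (2019) is given by
\[
I^2_\sigma(\X)=\|\Cop_\X-\Pi\|^2/\csd,\qquad\text{where } \csd=\|\M-\Pi\|^2 .
\]
It vanishes exactly under mutual independence and equals $1$ for comonotonic variables. We also write $I_\sigma(\Cop)$ for its value at a copula $\Cop$.

Throughout, $2\le k<d$. We write $\X\sim_k\X'$ if the subvectors $\X_S$ and $\X'_S$ have the same distribution for every set $S$ of $k$ indices. The \emph{modulus of irreducibility} is
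\[
\Delta_k=\sup\big\{|I^2_\sigma(\X)-I^2_\sigma(\X')|:\ \X\sim_k\X'\big\}.
\]
Any rule that predicts $I^2_\sigma(\X)$ from the $k$-dimensional marginals has worst case error at least $\Delta_k/2$. The simplest rules are linear in the lower dimensional values of the measure. Let $J_r(\X)$ be the average of $I_\sigma^2(\X_S)$ over all sets $S$ of size $r$, and define
\[
\mathcal E_k=\inf_{w_2,\ldots,w_k}\ \sup_{\X}\Big|I_\sigma^2(\X)-\sum_{r=2}^k w_rJ_r(\X)\Big| .
\]
Then $\Delta_k/2\le\mathcal E_k$. To describe these quantities, we need the parameters
\[
q=e^{-1/(2\sigma^2)},\qquad \tau=\frac{1-q}{1+q}=\tanh\frac1{4\sigma^2},\qquad N=d\tau,\qquad \theta=\min(1,N).
\]
The number $N$, which is of order $d/(1+\sigma^2)$, plays the role of an effective dimension.

We obtain our weights from polynomials. To $p(m)=\sum_{i=0}^k\beta_i\binom mi$, we attach
\begin{equation}\label{eq:w}
w_r=\binom dr\frac{C_{\sigma,r}}{\csd}\,c_r,\qquad\text{where } c_r=(-1)^r\sum_{i=r}^k\binom{d-r}{i-r}\frac{\beta_i}{(1-q)^i}.
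\end{equation}
These weights work well when $p(m)$ is close to $q^m$ at the integers $m=0,\ldots,d$. So we consider
\[
\eps_k=\min_{\deg p\le k}\ \max_{m=0,\ldots,d}|q^m-p(m)|,\qquad
\bar\eps_k=\min_{\deg p\le k}\ \max_{m=0,\ldots,d}(1+\tau m)^2|q^m-p(m)| .
\]
The next lemma shows that these two numbers control our problem from both sides. Here and below, $x\lesssim y$ means that $x\le Ay$ for an absolute constant $A$, and $x\asymp y$ means that $x\lesssim y\lesssim x$.

\begin{lemma}\label{lem:transfer}
(a) If $p$ attains $\bar\eps_k$, the weights \eqref{eq:w} satisfy $|I_\sigma^2(\X)-\sum_{r=2}^kw_rJ_r(\X)|\lesssim\theta^{-2}\bar\eps_k$ for every $\X$.

(b) Let $0<\eta\le1/4$, and let $\eps_k^*$ be the value of $\eps_k$ at the bandwidth $\sigma/(1-2\eta)$. Then $\Delta_k\gtrsim\eta^2\theta^{-2}\eps_k^*$.
\end{lemma}

\section{Approximation of the measure by its lower dimensional values}

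The exponent that governs the problem is
\[
\Lambda_k=\sum_{r=2}^k h_r,\qquad\text{where } h_r=\arcsinh\frac{r}{\tau\sqrt{(d+1)^2-r^2}} .
\]

\begin{lemma}\label{lem:approx}
There is an absolute constant $A$ such that, for all $2\le k<d$ and $\sigma>0$,
\[
(2+\Lambda_k)^{-A}\,\theta^2e^{-\Lambda_k}\le\eps_k\le\bar\eps_k\le(2+\Lambda_k)^{A}\,\theta^2e^{-\Lambda_k}.
\]
\end{lemma}

Aggarwal and Alman (2022) found the error of best approximation of $e^{-x}$ on an interval $[0,B]$ up to a factor $(B+k)^{O(1)}$. Lemma \ref{lem:approx} concerns a grid, where the exponent is different, and its loss depends on $\Lambda_k$ alone. This is what keeps factors of $\log d$ out of our results. The two lemmas give our main theorem.

\begin{theorem}\label{thm:main}
There is an absolute constant $A$ such that, for all $2\le k<d$ and $\sigma>0$,
\[
(2+\Lambda_k)^{-A}\,e^{-\Lambda_k}\ \le\ \tfrac12\Delta_k\ \le\ \mathcal E_k\ \le\ (2+\Lambda_k)^{A}\,e^{-\Lambda_k}.
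\]
\end{theorem}

So, in the worst case, the $k-1$ numbers $J_2(\X),\ldots,J_k(\X)$ predict $I^2_\sigma(\X)$ with the same error exponent as the whole collection of $k$-dimensional marginals. Table \ref{tab} gives this exponent in four situations. Its second row measures the irreducibility proved by Roy et al.\ (2019). Its last row, for $k=2$, gives the rate at which this property is lost as $\sigma$ diverges.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|}
\hline
Situation & $\log(1/\Delta_k)$ is asymptotic to\\
\hline
$k^2/N\to\infty$ and $k/N\to0$ & $\frac{k^2}{2d}\coth\frac1{4\sigma^2}$\\
$\sigma$ fixed and $k=d-1\to\infty$ & $d\log\{2/(1-q)\}$\\
$\sigma^2\asymp d$ and $k\to\infty$ & $k\log k$\\
$d,k$ fixed and $\sigma\to\infty$ & $2(k-1)\log\sigma$\\
\hline
\end{tabular}
\caption{Decay of the modulus of irreducibility.}\label{tab}
\end{table}

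We can now answer the question raised in the Introduction. Put $\Delta_d=0$, and let $k(\delta)$ be the smallest $k\ge2$ with $\Delta_k\le\delta$.

\begin{corollary}\label{cor}
(a) Along any sequence of triples $(d,k,\sigma)$, we have $\Delta_k\to0$ if and only if $k^2(1+\sigma^2)/d\to\infty$.

(b) If $\delta\to0$ and $\log(1/\delta)=o(N)$, then $k(\delta)=(1+o(1))\sqrt{2N\log(1/\delta)}$.
\end{corollary}

This has a consequence for the usual choices of bandwidth. In large samples, the median heuristic takes $\sigma$ to be the median distance between two independent observations from $\Pi$. By the law of large numbers, every fixed quantile of this distance is asymptotic to $\sqrt{d/6}$, so $N\to3/2$ as $d\to\infty$. The multi-scale procedure of Roy et al.\ (2019) uses bandwidths no smaller than half the $1\%$ quantile, and for these $N\le6+o(1)$. Hence, for all these bandwidths, $k(\delta)$ stays bounded as $d$ grows.

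\section{Results for marginals of small dimension}

When $k^2/N$ is small, Theorem \ref{thm:main} only says that $\Delta_k$ is of order one. The next theorem shows that the marginals may then fail to separate the value for independence from the value for comonotonicity.

\begin{theorem}\label{thm:blind}
There is an absolute constant $A$ such that, for all $2\le k<d$ and $\sigma>0$, one can find $\X\sim_k\X'$ with
\[
I_\sigma(\X)\ge1-A(k^2/N)^{1/6}\qquad\text{and}\qquad I_\sigma(\X')\le A(k^2/N)^{1/6}.
\]
\end{theorem}

The vectors in this theorem have strongly dependent marginals. Roy et al.\ (2019) proved irreducibility with a different kind of example, in which every proper subvector has independent coordinates. Our last result shows that such examples produce only a small gap in high dimension. Recall that $\X$ is $k$-wise independent if any $k$ of its coordinates are independent.

\begin{theorem}\label{thm:kwise}
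For each $k\ge2$ there is a constant $A_k$ such that, for all $d>k$,
\[
A_k^{-1}d^{-\lfloor k/2\rfloor}\le\sup_{\sigma>0}\ \sup\big\{I_\sigma^2(\X):\X\text{ is $k$-wise independent}\big\}\le A_k\,d^{-\lfloor k/2\rfloor}.
\]
\end{theorem}

In particular, pairwise independence alone forces $I_\sigma(\X)\lesssim d^{-1/2}$, simultaneously for all bandwidths. The same power $d^{-\lfloor k/2\rfloor}$ governs the largest probability that $k$-wise independent fair bits are all equal to one (see Peled et al., 2011). As in that problem, our proof uses moments for the upper bound and a linear code for the lower bound.

\section{Discussion}

We have turned the irreducibility of $I_\sigma$ into a quantitative statement and found its exact exponent. The measure is essentially a function of the marginals of dimension about $\sqrt{d/(1+\sigma^2)}$, and marginals of much smaller dimension do not determine it. Thus the bandwidth decides the order of the interactions that can change the measure appreciably. However small the bandwidth is, this order is at most of size $\sqrt d$.

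Our results concern the population value of the measure. A small value may still be significant in a large sample, so they are not bounds on the power of the associated tests. We have not studied the size of the weights \eqref{eq:w}, which matters when the $J_r$ are estimated from data. It would be of interest to find the sample size needed when each observation reveals only $k$ coordinates. We have also not tried to optimize the power $A$ in Theorem \ref{thm:main} or the exponent $1/6$ in Theorem \ref{thm:blind}.

\section*{Appendix}

We put $n=d+1$, $s_r=\sqrt{n^2-r^2}$, $\omega=\min(1,\sigma/\sqrt d)$ and $L=2+\Lambda_k$. Since $L\ge2$, absolute constants can be absorbed into powers of $L$. Note that
\[
\tau\le1-q\le2\tau,\qquad q\le e^{-2\tau},\qquad\theta\asymp\min(1,d/\sigma^2).
\]
The $h_r$ ($1\le r\le d$) increase with $r$, and $\sinh h_r=r/(\tau s_r)\ge r/(2N)$. Therefore
\begin{equation}\label{E1}
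e^{-h_r}\le\theta\qquad\text{and}\qquad\Lambda_k\gtrsim\min(k^2/N,\,k).\tag{E1}
\end{equation}
It follows that
\begin{equation}\label{E2}
k\lesssim L\sqrt{\max(1,N)}=L\sqrt{N/\theta}\qquad\text{and}\qquad n/s_{k+1}\lesssim L.\tag{E2}
\end{equation}
The second bound is clear if $k+1\le n/2$. Otherwise the first bound gives $\sqrt n\lesssim L$, and we use $s_{k+1}\ge s_d\ge\sqrt n$.

\begin{aux}\label{L1}
Every copula $\Cop$ satisfies $\|\Cop\|^2\lesssim\omega$. Moreover, $\csd\asymp\omega\theta^2$.
\end{aux}

\begin{proof}
H\"older's inequality gives $\|\Cop\|^2\le\int_0^1\!\int_0^1q^{d(u-v)^2}du\,dv\asymp\omega$. In particular, $\csd\lesssim\omega$.

Let $\mathbf W\sim \mathcal N(0,\sigma^{-2}\mathrm I_d)$, $S=\sum_jW_j$ and $\sinc x=(\sin x)/x$. The Fourier representation of the Gaussian kernel gives $\csd=\E(\varphi_1-\varphi_2)^2$, where $\varphi_1=\sinc(S/2)$ and $\varphi_2=\prod_j\sinc(W_j/2)$. Since $0\le1-\varphi_1\le S^2/24$ and $0\le1-\varphi_2\le\|\mathbf W\|^2/24$, we also have $\csd\lesssim d^2/\sigma^4$. This proves the upper bound.

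Put $y=\min(1,\sqrt d/\sigma)$. The variables $S\sim \mathcal N(0,d/\sigma^2)$ and $R=\|\mathbf W\|^2-S^2/d\sim\sigma^{-2}\chi^2_{d-1}$ are independent. Hence
\[
\Pr(|S|\le y/4,\ R\ge y^2/4)\gtrsim\omega\Pr(\chi^2_{d-1}\ge d/4)\gtrsim\omega .
\]
On this event, $\varphi_1\ge1-y^2/384$. Also, the inequality $|\sinc x|\le(1+x^2/3)^{-1/2}$ gives $\varphi_2\le(1+y^2/48)^{-1/2}\le1-y^2/100$. So $\csd\gtrsim\omega y^4\asymp\omega\theta^2$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:transfer}]
(a) For $\mathbf u,\mathbf v\in[0,1]^d$, put $a_j=q^{(u_j-v_j)^2}$ and $b_j=(1-a_j)/(1-q)\in[0,1]$. Let $Y$ be a sum of independent Bernoulli variables with means $b_1,\ldots,b_d$. Then $\E q^Y=\prod_ja_j$ is the Gaussian kernel. Writing $e_r$ for the elementary symmetric polynomials, we also have
\[
\E\, p(Y)=\sum_{i=0}^k\beta_ie_i(b_1,\ldots,b_d)=\sum_{r=0}^kc_re_r(a_1,\ldots,a_d).
\]
The integral of $e_r(a_1,\ldots,a_d)$ against $(\Cop_\X-\Pi)^{\otimes2}$ is $0$ for $r\le1$ and $\binom drC_{\sigma,r}J_r(\X)$ for $r\ge2$. So, with $f(m)=q^m-p(m)$,
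\[
\csd\Big(I^2_\sigma(\X)-\sum_{r=2}^kw_rJ_r(\X)\Big)=\iint\E[f(Y)-f(d)]\,d(\Cop_\X-\Pi)^{\otimes2}.
\]
Let $g(m)=(1+\tau m)^{-2}$. Then $|f(m)-f(d)|\le\bar\eps_k\{g(m)-g(d)+2g(d)\I[m<d]\}$. Now replace $\mathbf u,\mathbf v$ by independent random vectors $\mathbf U,\mathbf V$ drawn from any two copulas. By Lemma \ref{L1}, it is enough to prove that
\[
g(d)\Pr(Y<d)\lesssim\omega\qquad\text{and}\qquad\E[g(Y)-g(d)]\lesssim\omega .
\]

If $\sigma\ge1$, then $g(d)\le\min(1,N^{-1/2})\lesssim\omega$. If $\sigma\le1$, then $g(d)\lesssim d^{-2}$, while $1-b_j\le a_j$ gives $\Pr(Y<d)\le d\,\E a_1\lesssim d\sigma$. This proves the first bound.

For the second, let $Y_i$ be binomial with parameters $(i,b_1)$, conditionally on $b_1$. The $b_j$ are identically distributed, so for $0<z<1$, H\"older's inequality gives
\[
\E z^Y=\E\prod_j\{1-(1-z)b_j\}\le\E\{1-(1-z)b_1\}^d=\E z^{Y_d}.
\]
Since $g(m)=\int_0^\infty xe^{-x}e^{-x\tau m}dx$, we get $\E g(Y)\le\E g(Y_d)$. Next, $g(m)-g(d)\le2(1-m/d)/(1+\tau m)$, and
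\begin{align*}
\E\Big[\frac{1-Y_d/d}{1+\tau Y_d}\,\Big|\,b_1\Big]&=(1-b_1)\,\E\Big[\frac1{1+\tau Y_{d-1}}\,\Big|\,b_1\Big]\\
&\le a_1\min\Big(1,\frac1{Nb_1}\Big)\le\min\Big(1,\frac{4\sigma^2}{d(U_1-V_1)^2}\Big).
\end{align*}
Here we used $\E[(1+Y_{d-1})^{-1}|b_1]\le1/(db_1)$, then $Nb_1\ge d(1-a_1)/2$, and finally $1/a_1-1\ge(U_1-V_1)^2/(2\sigma^2)$. The density of $U_1-V_1$ is at most one, so the last expression has expectation at most $8\omega$.

\medskip
(b) \underline{First step: the dual polynomial.} Put $q_*=q^{(1-2\eta)^2}$. By duality for uniform approximation on a finite set (see Cheney, 1966, Ch.~2), there are integers $0\le m_0<\cdots<m_{k+1}\le d$ and numbers $\alpha_i$ such that
\[
\sum_i|\alpha_i|=1,\qquad\sum_i\alpha_ip(m_i)=0\ \text{ whenever }\deg p\le k,\qquad\sum_i\alpha_iq_*^{m_i}\ge\eps_k^*.
\]
We may assume that $\eps_k^*>0$. Subtracting $m_0$ from all the $m_i$ preserves these properties, so we may also assume that $m_0=0$.

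The polynomial $\Psi(z)=\sum_i\alpha_iz^{m_i}$ has the form $(1-z)^{k+1}H(z)$. Its derivative has at most $k+1$ terms and a zero of order at least $k$ at $1$. By Descartes' rule of signs, the derivative has no other positive zero. So $\Psi$ is positive and decreasing on $(0,1)$. Multiplication by $1-z$ raises the number of sign changes in the coefficients of a polynomial by at least one, and $\Psi$ has at most $k+1$ sign changes. Hence the coefficients $H_i$ of $H$ are non-negative. Now define
\begin{align*}
\Phi(x)=\sum_i\alpha_i(1+x)^{d-m_i}(1-x)^{m_i}&=(1+x)^d\,\Psi\Big(\frac{1-x}{1+x}\Big)\\
&=(2x)^{k+1}\sum_{i=0}^{d-k-1}H_i(1+x)^{d-k-1-i}(1-x)^i .
\end{align*}
For $0<x<1$, the last two forms give, respectively,
\[
\frac{\Phi'(x)}{\Phi(x)}\ge\frac d{1+x}\qquad\text{and}\qquad\frac{\Phi'(x)}{\Phi(x)}\ge\frac{k+1}x-\frac{d-k-1}{1-x}.
\]
Averaging with the weights $(1+x)/2$ and $(1-x)/2$, we get $\Phi'(x)/\Phi(x)\ge(k+1)/(2x)\ge3/(2x)$. Thus $\Phi(x/2)\le2^{-3/2}\Phi(x)$, and as $\Phi(0)=0$,
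\begin{equation}\label{E3}
\Phi(x)-2\Phi(x/2)+\Phi(0)\ge(1-2^{-1/2})\Phi(x).\tag{E3}
\end{equation}

\noindent\underline{Second step: four copulas.} Let $\nu$ be the signed measure on $\{-1,1\}^d$ that spreads the mass $\alpha_i$ evenly over the vectors with $m_i$ minus signs. Among the vectors with $m$ minus signs, the proportion with a given pattern in $k$ given places is a polynomial in $m$ of degree at most $k$. So the $k$-dimensional marginals of $\nu$ vanish. Its positive and negative parts $\nu^\pm$ have mass $1/2$ each. Let $\check\nu$ be the image of $\nu^+$ under $\xi\mapsto-\xi$, and let $\pi_\lambda$ be the law of $d$ independent signs with mean $\lambda$. Every sign has mean zero under each of the probability measures
\[
\mu_\pm=\nu^\pm+\check\nu,\qquad\zeta_+=\tfrac14\pi_1+\tfrac14\pi_0+\tfrac12\pi_{-1/2},\qquad\zeta_-=\tfrac12\pi_{1/2}+\tfrac12\pi_{-1/2}.
\]
For a measure $\mu$ on $\{-1,1\}^d$, let $\tilde\mu$ be the image of the product of Lebesgue measure on $[0,\eta]$ and $\mu$ under the map
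\begin{equation}\label{E4}
(v,\xi)\mapsto\big(\tfrac12+\xi_j(v-\tfrac12)\big)_{1\le j\le d}.\tag{E4}
\end{equation}
Let $\mathsf R$ be the restriction of $\M$ to $[\eta,1-\eta]^d$. For $\zeta\in\{\zeta_+,\zeta_-\}$, the two measures $\Cop_\pm=\tilde\mu_\pm+\tilde\zeta+\mathsf R$ are copulas. They differ by $\tilde\nu$, so they have the same $k$-dimensional marginals, and
\[
\|\Cop_+-\Pi\|^2-\|\Cop_--\Pi\|^2=\langle\tilde\nu,\ \tilde\mu_++\tilde\mu_-+2\mathsf R-2\Pi\rangle+2\langle\tilde\nu,\tilde\zeta\rangle .
\]
Subtracting these identities for the two choices of $\zeta$, we obtain
\[
\csd\Delta_k\ge\langle\tilde\nu,\tilde\zeta_+-\tilde\zeta_-\rangle=\tfrac14\langle\tilde\nu,\ \tilde\pi_1-2\tilde\pi_{1/2}+\tilde\pi_0\rangle .
\]
For $v,v'\in[0,\eta]$, put
\begin{equation}\label{E5}
a=q^{(v-v')^2},\qquad z=q^{(1-2v)(1-2v')},\qquad x=\frac{1-z}{1+z}.\tag{E5}
\end{equation}
At the images of $(v,\xi)$ and $(v',\xi')$, the $j$th factor of the Gaussian kernel is $a$ if $\xi_j=\xi_j'$ and $az$ otherwise. In both cases it equals $a(1+x\xi_j\xi_j')/(1+x)$. Therefore
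\[
\langle\tilde\nu,\tilde\pi_\lambda\rangle=\int_0^\eta\!\!\int_0^\eta a^d(1+x)^{-d}\Phi(\lambda x)\,dv\,dv'.
\]
Since $z\le q_*$, we have $(1+x)^{-d}\Phi(x)=\Psi(z)\ge\eps_k^*$. Now \eqref{E3} gives
\[
\csd\Delta_k\gtrsim\eps_k^*\int_0^\eta\!\!\int_0^\eta a^d\,dv\,dv'\ge\eps_k^*\eta^2\int_0^1\!\!\int_0^1a^d\,dv\,dv'\gtrsim\eps_k^*\eta^2\omega ,
\]
and Lemma \ref{L1} completes the proof.
\end{proof}

For Lemma \ref{lem:approx}, we first solve the least squares problem. The functions $\chi_r$ below are, up to normalization, generalized characters of the rotation group at an imaginary angle, and their recurrence is classical. Our bounds on their ratios imitate those for Bessel functions (Amos, 1974; Segura, 2011).

\begin{aux}\label{L2}
Let $T_k=\min_{\deg p\le k}\sum_{m=0}^d(q^m-p(m))^2$. Then
$L^{-7}\theta^5e^{-2\Lambda_k}\lesssim\tau T_k\lesssim\theta^5e^{-2\Lambda_k}$.
\end{aux}

\begin{proof}
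For $0\le r\le d$, let $P_r(m)$ be $r!$ times the $r$th forward difference of $\binom mr\binom{m-n}r$. These are the discrete Chebyshev polynomials. They are orthogonal on $\{0,\ldots,d\}$, with $\deg P_r=r$ and $\sum_mP_r^2(m)=ns_1^2\cdots s_r^2/(2r+1)$ (Szeg\H{o}, 1975, Sec.~2.8). Summation by parts gives
\[
\sum_{m=0}^dq^mP_r(m)=(-1)^rr!\,(1-q)^r\sum_{m=0}^{d-r}q^m\binom{m+r}r\binom{d-m}r .
\]
The last sum is the coefficient of $z^{d-r}$ in $\{(1-qz)(1-z)\}^{-r-1}$. Write $q=e^{-2t}$, so that $\tau=\tanh t$. Let $\mathcal U(x)$ be the Chebyshev polynomial of the second kind of degree $d$, that is, the coefficient of $z^d$ in $(1-2xz+z^2)^{-1}$. Differentiating this generating function $r$ times in $x$, we find that the sum equals $q^{(d-r)/2}\,\mathcal U^{(r)}(\cosh t)/(2^rr!)$. Hence
\[
T_k=\frac{q^d}n\sum_{r=k+1}^d(2r+1)\chi_r^2,\qquad\text{where }\chi_r=\frac{(\sinh t)^r\,\mathcal U^{(r)}(\cosh t)}{s_1\cdots s_r}>0 .
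\]
The case $r=0$ gives $\tau q^{d/2}\chi_0=\tau\sum_mq^m=(1-q^n)/(1+q)\asymp\theta$. Put $\chi_{d+1}=0$ and $\rho_r=\chi_r/\chi_{r-1}$.

Repeated differentiation of $(x^2-1)\mathcal U''+3x\,\mathcal U'=s_1^2\,\mathcal U$ gives $(x^2-1)\mathcal U^{(r+1)}+(2r+1)x\,\mathcal U^{(r)}=s_r^2\,\mathcal U^{(r-1)}$. In terms of the $\chi_r$, this reads
\begin{equation}\label{E6}
(2r+1)\chi_r/\tau=s_r\chi_{r-1}-s_{r+1}\chi_{r+1}\qquad(1\le r\le d).\tag{E6}
\end{equation}
After multiplication by $\chi_r$, the right side telescopes. So $T_k=q^d\tau s_{k+1}\chi_k\chi_{k+1}/n$, and
\begin{equation}\label{E7}
\tau T_k\asymp\theta^2\,\frac{s_{k+1}}n\,\rho_{k+1}\prod_{r=1}^k\rho_r^2.\tag{E7}
\end{equation}

Regard $\chi_r$ and $\rho_r$ as functions of $t$. By definition, $\chi_r'=r\chi_r\coth t+s_{r+1}\chi_{r+1}$. Together with \eqref{E6}, this yields
\[
\rho_r'=s_r(1-\rho_r^2)-2r\rho_r\coth t\qquad(1\le r\le d).
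\]
From its definition, $\rho_r'(0)>0$. At a first positive zero of $\rho_r'$, we would have $\rho_r''\le0$, whereas the equation gives $\rho_r''=2r\rho_r/\sinh^2t>0$ there. So $\rho_r'>0$ for all $t>0$. This means that $1/\rho_r-\rho_r>2\sinh h_r$, that is, $\rho_r<e^{-h_r}$. We use this bound in \eqref{E7} for $2\le r\le k$, and we use $\rho_1,\rho_{k+1}\le\theta$, which follows from \eqref{E1}. This proves the upper bound.

For $r<d$, \eqref{E6} now gives
\[
s_r/\rho_r=(2r+1)/\tau+s_{r+1}\rho_{r+1}\le s_{r+1}(2\sinh h_{r+1}+e^{-h_{r+1}})\le s_re^{h_{r+1}}.
\]
So $\rho_1\cdots\rho_{k-1}\ge e^{-\Lambda_k}$. For $r=k$ and $r=k+1$, \eqref{E6} and \eqref{E2} give $1/\rho_r\le1+(2r+1)/(\tau s_r)\lesssim L^2/\theta$. Since $s_{k+1}/n\gtrsim1/L$, the lower bound follows from \eqref{E7}.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:approx}]
The choice $p=0$ gives $\eps_k\le\bar\eps_k\le1$, and $\theta\ge e^{-\Lambda_k}$ by \eqref{E1}. So the upper bounds are trivial when $\Lambda_k\lesssim1$. We shall use Markov's inequality, which says that $\max_{[0,d]}|P'|\le(2l^2/d)\max_{[0,d]}|P|$ if $\deg P\le l$.

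\medskip\noindent\underline{First step.} We prove that, for all $2\le k<d$,
\begin{equation}\label{E8}
\eps_k\lesssim L\,\theta^2e^{-\Lambda_k}\qquad\text{and}\qquad\bar\eps_k\gtrsim L^{-4}\theta^2e^{-\Lambda_k}.\tag{E8}
\end{equation}
The second bound follows from Lemma \ref{L2}, because $\tau T_k\le\bar\eps_k^2\,\tau\sum_{m=0}^d(1+\tau m)^{-4}\lesssim\theta\bar\eps_k^2$.

For the first, assume that $\Lambda_k\ge1$. If $\deg P\le l$ and $l\ge1$, then
\[
\max_{m=0,\ldots,d}P^2(m)\le\frac{32l^2}d\sum_{m=0}^dP^2(m).
\]
This is trivial when $d\le32l^2$. Otherwise, by Markov's inequality, $|P|$ is at least half of its maximum over $[0,d]$ on a subinterval of length $d/(4l^2)$, which contains at least $d/(8l^2)$ integers.

Let $p_l$ be the least squares approximation of $q^m$ of degree $\min(l,d)$. On $\{0,\ldots,d\}$, the error $q^m-p_k(m)$ is the sum of the differences $p_{2^{i+1}k}-p_{2^ik}$ over all $i\ge0$ with $2^ik<d$. The $i$th difference has sum of squares at most $T_{2^ik}$. Also, $\Lambda_{2^ik}\ge2^i\Lambda_k$, since the $h_r$ increase. So Lemma \ref{L2} and \eqref{E2} give
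\[
\eps_k\lesssim\sum_{i\ge0}\frac{2^ik}{\sqrt N}\,\theta^{5/2}e^{-2^i\Lambda_k}\lesssim L\,\theta^2e^{-\Lambda_k}.
\]

\noindent\underline{Second step.} Let $j=\lceil A_0L\rceil$, where $A_0\ge1$ is a large absolute constant to be chosen. If $N\le j^4$, the lemma follows from \eqref{E8} and $\bar\eps_k\le(1+N)^2\eps_k$. So assume that $N>j^4$, and hence $\theta=1$. The implied constants below do not depend on $A_0$.

Put $l=\lfloor\sqrt N/j^2\rfloor\ge\sqrt N/(2j^2)$, and define a polynomial $\phi$ of degree less than $2l$ by
\[
\phi(d\sin^2x)=\Big(\frac{\sin lx}{l\sin x}\Big)^4 .
\]
Then $\phi(0)=1$ and $0\le\phi\le1$ on $[0,d]$. With $y=\tau m$, we have $\phi(m)\le d^2/(l^4m^2)\le16j^8/y^2$. By Markov's inequality, $1-\phi(m)\le8l^2m/d\le8y/j^4\le y/j$. The polynomial $\psi=1-(1-\phi)^j$ has degree at most $k'=2lj\le2\sqrt N/j$, and it satisfies
\[
0\le\psi(m)\le\min\{1,j\phi(m)\}\lesssim\frac{j^9}{(1+y)^2},\qquad q^m(1-\psi(m))\le e^{-2y}(y/j)^j\le e^{-y-j}.
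\]
From $q^m-p\psi=q^m(1-\psi)+(q^m-p)\psi$, we conclude that
\begin{equation}\label{E9}
\bar\eps_{i+k'}\lesssim e^{-j}+j^9\eps_i\qquad\text{for every }i\ge2 .\tag{E9}
\end{equation}

By \eqref{E2}, $k+k'\lesssim L\sqrt N\le N/A_0^2$. So $k+k'\le d/2$ if $A_0$ is large. For $r\le k+k'$, we then have $h_r\lesssim r/N\lesssim L/\sqrt N$, and any $k'$ of these $h_r$ have sum $\lesssim1$. In other words, changing $k$ by $k'$ changes $\Lambda_k$ by a bounded amount.

If $k-k'<2$, then $\Lambda_k\lesssim1$ and the upper bound is trivial. Otherwise, \eqref{E9} with $i=k-k'$ and \eqref{E8} give $\bar\eps_k\lesssim j^9Le^{-\Lambda_k}$, as required. Finally, \eqref{E9} with $i=k$ and \eqref{E8} give
\[
L^{-4}e^{-\Lambda_k}\lesssim\bar\eps_{k+k'}\lesssim e^{-A_0L}+j^9\eps_k .
\]
The left side is at least $e^{-5L}$. For large $A_0$, it therefore absorbs the term $e^{-A_0L}$, and the lower bound follows.
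\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
The upper bound follows from Lemmas \ref{lem:transfer}(a) and \ref{lem:approx}. For the lower bound, take $\eta=1/(2L)$ in Lemma \ref{lem:transfer}(b), and mark with a star the quantities at the bandwidth $\sigma/(1-2\eta)$. By the concavity of $\tanh$, we have $\tau^*\ge(1-1/L)^2\tau$, so $\theta^*\ge\theta/4$. By the concavity of $\arcsinh$, we have $\Lambda_k^*\le(1-1/L)^{-2}\Lambda_k\le\Lambda_k+6$. Lemma \ref{lem:approx}, applied to $\eps_k^*$, now gives $\Delta_k\gtrsim L^{-2}(L+6)^{-A}e^{-\Lambda_k}$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor} and of the entries in Table \ref{tab}]
By Theorem \ref{thm:main}, $\Delta_k\to0$ if and only if $\Lambda_k\to\infty$, and in that case $\log(1/\Delta_k)\sim\Lambda_k$. Suppose that $k^2/N\to\infty$. Passing to subsequences, we may assume that $k\to\infty$ or $N\to0$, and in both cases $\Lambda_k\to\infty$ by \eqref{E1}. Suppose instead that $k^2/N$ is bounded. Then so are $k^2/d$ and $n/s_k$, and hence so is $\Lambda_k\le k^2/(\tau s_k)$. This proves (a).

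If $k\to\infty$ and $k=o(N)$, then $h_r\sim r/N$ uniformly in $r\le k$, so $\Lambda_k\sim k^2/(2N)$. This gives the first row of the table. It also gives (b), since $\Delta_k$ is non-increasing in $k$. In the second row, $\Lambda_k/d$ tends to $\int_0^1\arcsinh(cx/\sqrt{1-x^2})\,dx$ with $c=1/\tau$. The derivative of this integral in $c$ is $1/(1+c)$, so it equals $\log(1+1/\tau)=\log\{2/(1-q)\}$. In the third row, $h_r=\log r+\log(n/s_r)+O(1)$ and $\sum_{r\le k}\log(n/s_r)=O(k)$. In the last row, $h_r=2\log\sigma+O(1)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:blind}]
Put $\delta=(k^2/N)^{1/6}$. If $\delta\ge1$, take $\X=\X'\sim\Pi$. Otherwise $N>4$, so $\omega=\sigma/\sqrt d$ and $\csd\asymp\omega$.

For $0\le\lambda\le1$, let $\Cop_\lambda$ be the image of $U(0,1)\otimes\pi_\lambda$ under \eqref{E4}. This is a copula, and $\Cop_1=\M$. With $a$ and $z$ as in \eqref{E5},
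\[
\|\Cop_\lambda\|^2=\int_0^1\!\!\int_0^1\Big(\frac{1+\lambda^2}2\,a+\frac{1-\lambda^2}2\,az\Big)^d\,dv\,dv' .
\]
Put $s=(1-2v)(1-2v')$. The reflection $v'\mapsto1-v'$ interchanges $a$ and $az$, so the region $s<0$ contributes no more than the region $s>0$. On the latter, $1-z\ge\tau s$ and $s\ge\min\{(1-2v)^2,(1-2v')^2\}$. Hence, for $\lambda<1$,
\[
\|\Cop_\lambda\|^2\le4\int_0^1\!\!\int_0^1a^d\,e^{-(1-\lambda)N(1-2v)^2/2}\,dv'\,dv\lesssim\frac\omega{\sqrt{(1-\lambda)N}} .
\]
Also, $\|\Pi\|^2=\kappa^d$, where $\kappa=\int_0^1\!\int_0^1a\,dv\,dv'\le\min(\sqrt{2\pi}\sigma,\,1-\tau/6)$. Since $\min(1,\sigma)\asymp\omega\sqrt N$, we get $\|\Pi\|^2\lesssim\omega\sqrt Ne^{-N/6}\lesssim\omega/\sqrt N$. Therefore
\begin{equation}\label{E10}
I_\sigma(\Cop_\lambda)\lesssim\{(1-\lambda)N\}^{-1/4}.\tag{E10}
\end{equation}

Let $l=\lceil k/\delta\rceil>k$, and let $F$ be the Fej\'er kernel of degree $l-k-1$. It is non-negative, has mean value $1$, and satisfies $F(0)=l-k$. For real $\alpha$, define
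\[
\mathsf D_\alpha=\frac1l\sum_{i=0}^{l-1}F(x_i)\,\Cop_{\cos^2(x_i/2)},\qquad x_i=\alpha+\frac{2\pi i}l .
\]
Under $\Cop_\lambda$, the probability of an event involving $k$ coordinates is a polynomial in $\lambda$ of degree at most $k$. Its probability under $\mathsf D_\alpha$ is thus the average of a trigonometric polynomial of degree less than $l$ over $l$ equally spaced points. Such an average is the mean value of the polynomial, whatever $\alpha$ is. So the $\mathsf D_\alpha$ are copulas with the same $k$-dimensional marginals.

The mixture $\mathsf D_0$ gives weight $1-k/l\ge1-\delta$ to $\M$. By Lemma \ref{L1}, $\|\mathsf D_0-\M\|\lesssim\delta\sqrt\omega$, so $|I_\sigma(\mathsf D_0)-1|\lesssim\delta$. Every component of $\mathsf D_{\pi/l}$ has $1-\lambda\ge\sin^2(\pi/(2l))\ge l^{-2}$. By \eqref{E10} and the triangle inequality, $I_\sigma(\mathsf D_{\pi/l})\lesssim(l^2/N)^{1/4}\lesssim\delta$.
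\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:kwise}]
Put $j=\lfloor k/2\rfloor$. In this proof, the implied constants may depend on $k$.

\medskip\noindent\underline{Upper bound.} Let $\mathbf U$ and $\mathbf V$ be independent, each with law $\Cop_\X$ or $\Pi$. The kernel at $(\mathbf U,\mathbf V)$ is $e^{-BD}$, where $B=d/(2\sigma^2)$ and $D=d^{-1}\sum_i(U_i-V_i)^2$. The summands of $D$ are $2j$-wise independent with mean $1/6$. So the first $2j$ moments of $D$ do not depend on the choice of laws, and $\E(D-1/6)^{2j}\lesssim d^{-j}$.

Let $0<y\le1/64$. If $D\le y$, at least three quarters of the events $|U_i-V_i|\le2\sqrt y$ occur. These events have a common probability $p\le4\sqrt y\le1/2$. The $2j$th central moment of their relative frequency is $\lesssim pd^{-j}$, because each non-zero term in its expansion has at most $j$ distinct indices and is at most $pd^{-2j}$ in absolute value. Hence $\Pr(D\le y)\lesssim\sqrt y\,d^{-j}$, and
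\[
\E\big(e^{-BD}\,\I[D\le1/64]\big)\lesssim d^{-j}\int_0^\infty Be^{-By}\sqrt y\,dy\lesssim d^{-j}B^{-1/2}.
\]

Let $Q$ be the Taylor polynomial of $e^{-By}$ at $y=1/6$ of degree $2j-1$. If $B\le1$, then $|e^{-By}-Q(y)|\le B^2(y-1/6)^{2j}$ on $[0,1]$. If $B\ge1$, the remainder is at most $B^{2j}e^{-B/64}(y-1/6)^{2j}$ for $y\ge1/64$, and $|Q(y)|\lesssim B^{2j}e^{-B/6}$ for $0\le y\le1/64$. In that case,
\[
|e^{-By}-Q(y)|\lesssim e^{-By}\,\I[y\le1/64]+B^{-1/2}(y-1/6)^{2j}.
\]
In both cases, $|\E e^{-BD}-\E Q(D)|\lesssim d^{-j}\min(B^2,B^{-1/2})\asymp d^{-j}\csd$, by Lemma \ref{L1}. The terms $\E Q(D)$ cancel in the expansion of $\|\Cop_\X-\Pi\|^2$. So $I^2_\sigma(\X)\lesssim d^{-j}$.

\medskip\noindent\underline{Lower bound.} For each $d>k$ the supremum is positive, as the copula with density $1+\prod_{i=1}^d\operatorname{sign}(u_i-1/2)$ shows. So we may assume that $d$ is large. Take $\sigma^2=d$. The dual BCH construction (Alon et al., 1986) gives a subgroup $G$ of $\{-1,1\}^d$ with $|G|\le2(2d)^j$ such that a uniform element $\xi$ of $G$ has $k$-wise independent fair signs. Let $X_i=1/2+\xi_iV_i$, where the $V_i$ are independent $U(0,1/2)$ variables, independent of $\xi$. Then $\X$ is $k$-wise independent, and it has the copula density
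\[
\sum_{S\in G^\perp}\ \prod_{i\in S}\operatorname{sign}(u_i-1/2),\qquad G^\perp=\Big\{S:\prod_{i\in S}\xi_i=1\text{ for all }\xi\in G\Big\}.
\]
By reflection symmetry, the terms of this sum are orthogonal for $\langle\cdot,\cdot\rangle$. So
\[
\|\Cop_\X-\Pi\|^2=\sum_{\emptyset\ne S\in G^\perp}\kappa^{d-|S|}\kappa_1^{|S|},\qquad\kappa_1=2\int_0^{1/2}\!\!\int_0^{1/2}a(1-z)\,dv\,dv'\gtrsim\frac1d ,
\]
where $\kappa$ is as in the previous proof and $\kappa^d\ge q^d=e^{-1/2}$.

Under symmetric difference, $G^\perp$ is a subgroup with $|G|$ cosets. By the Cauchy--Schwarz inequality, at least $\binom dk^2/|G|-\binom dk\gtrsim d^{2k-j}$ ordered pairs of distinct $k$-element sets lie in a common coset. The symmetric difference of such a pair is a set $S\in G^\perp$ with $0<|S|\le2k$. Each such $S$ comes from at most $4^kd^{k-|S|/2}\le4^kd^{2k-|S|}$ pairs. So the sum of $d^{-|S|}$ over these sets is $\gtrsim d^{-j}$. Since $\csd\lesssim1$, we get $I_\sigma^2(\X)\gtrsim d^{-j}$.
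\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Aggarwal A, Alman J (2022) Optimal-degree polynomial approximations for exponentials and Gaussian kernel density estimation. arXiv:2205.06249
\item Alon N, Babai L, Itai A (1986) A fast and simple randomized parallel algorithm for the maximal independent set problem. J Algorithms 7:567--583
\item Amos DE (1974) Computation of modified Bessel functions and their ratios. Math Comp 28:239--251
\item Buhrman H, Cleve R, de Wolf R, Zalka C (1999) Bounds for small-error and zero-error quantum algorithms. In: Proc 40th IEEE FOCS, pp 358--368
\item Cheney EW (1966) Introduction to Approximation Theory. McGraw-Hill
\item Kahn J, Linial N, Samorodnitsky A (1996) Inclusion-exclusion: exact and approximate. Combinatorica 16:465--477
\item Kokol Bukov\v{s}ek D, Stopar N, Trutschnig W (2026) How far are $d$-dimensional copulas with uniform $(d-1)$-marginals from (total) independence? arXiv:2608.18286
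\item Linial N, Nisan N (1990) Approximate inclusion-exclusion. Combinatorica 10:349--365
\item Nelsen RB, \'Ubeda-Flores M (2012) How close are pairwise and mutual independence? Statist Probab Lett 82:1823--1828
\item Peled R, Yadin A, Yehudayoff A (2011) The maximal probability that $k$-wise independent bits are all 1. Random Structures Algorithms 38:502--525
\item Pfister N, B\"uhlmann P, Sch\"olkopf B, Peters J (2018) Kernel-based tests for joint independence. J R Stat Soc B 80:5--31
\item P\'oczos B, Ghahramani Z, Schneider J (2012) Copula-based kernel dependency measures. arXiv:1206.4682
\item Roy A, Ghosh AK, Goswami A, Murthy CA (2019) Some new copula based distribution-free tests of independence among several random variables. arXiv:1903.08987
\item Schmid F, Schmidt R, Blumentritt T, Gai{\ss}er S, Ruppert M (2010) Copula-based measures of multivariate association. In: Copula Theory and Its Applications, Springer, pp 209--236
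\item Segura J (2011) Bounds for ratios of modified Bessel functions and associated Tur\'an-type inequalities. J Math Anal Appl 374:516--528
\item Szeg\H{o} G (1975) Orthogonal Polynomials, 4th edn. American Mathematical Society
\item Yan J, Zhang X (2023) Kernel two-sample tests in high dimensions: interplay between moment discrepancy and dimension-and-sample orders. Biometrika 110:411--430
\item Zhu C, Zhang X, Yao S, Shao X (2020) Distance-based and RKHS-based dependence metrics in high dimension. Ann Statist 48:3366--3394
\end{list}}

\end{document}
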